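# On multicut inequalities for the Precedence Constrained Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia and Pesneau used precedence variables to bound multicuts with two or three terminals, and observed that the obvious extension to more terminals is invalid. We ask how large a multicut these variables can force. We extend their multicut and lifted cycle inequalities to any number $q$ of terminals, using harmonic coefficients. We then consider the convex hull of all tours of the complete graph. If every pair of terminals is in the prescribed order with weight at least $1-\varepsilon$, where $0\le\varepsilon\le 1/2$, the least possible value of the multicut is $q^{1-2\varepsilon}$, up to a factor $O(\log q)$. For fixed $\varepsilon>0$, there are instances on which the valid inequalities whose precedence variables involve a bounded number of nodes certify only a constant. The same exponent governs the tour length under symmetric metric costs.

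**Keywords** Asymmetric Traveling Salesman Problem, Precedence Variables, Multicut, Valid Inequalities.

## 1 Introduction

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with arc costs $c_{ij}$. A *tour* is a Hamiltonian circuit, read from node 1. The *Precedence Constrained Asymmetric Traveling Salesman (PCATS) problem* asks for a cheapest tour that visits $i$ before $j$ for each pair $(i,j)$ in a given set.

Balas, Fischetti and Pulleyblank [2] studied this problem in the space of the arc variables. Gouveia and Pires [8] gave formulations with additional variables recording the order of each pair of nodes, and Sarin et al. [15] applied such variables to the PCATS problem. Gouveia and Pesneau [6] linked the two sets of variables by cut, multicut and lifted cycle inequalities. Further inequalities were obtained from flow models in [7] and [12]. The same variables also appear in the target visitation problem [10].

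Two of the families in [6] stop early. The multicut inequalities are given for at most three terminals, and the lifted cycle inequalities for cycles with at most four nodes. In both cases the authors point out that continuing the pattern gives an invalid inequality. This suggests a quantitative question which, to our knowledge, has not been considered: *how large a multicut do fractional values of the precedence variables force?*

A tour that visits $q$ terminals in the prescribed order uses at least $q$ arcs of the multicut. Suppose that a convex combination of tours reverses each pair with weight at most $\varepsilon\le 1/2$. We show that the multicut then has value at least $q^{1-2\varepsilon}$. When all tours are allowed, this is best possible up to a logarithmic factor. We also extend both families of [6] to every $q$, by bounding the number of descents of a permutation by a harmonically weighted count of its inversions.

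The closest ideas come from outside the routing literature. Inversions with a given gap are enumerated in [14]. The bound $\phi(m)\le\sum_{g\le m}\phi(g)/g$ for subadditive sequences [1] is a translation-invariant analogue of our Theorem 1. Charikar et al. [4] and Guruswami et al. [9] built weighted acyclic graphs, with arcs on all length scales, on which orderings with few distinct positions do little better than random ones. Theorem 2 is a statement of that type. Their estimates hold up to constant factors, whereas here the constant becomes the exponent of $q$ and must be exact. We obtain it from an identity of Boole and Stein–Weiss [5, 16].

Section 2 reduces the question to one about permutations. Section 3 presents the new inequalities. Section 4 shows in what sense they are best possible and compares them with those of [6]. Section 5 treats ordinary cuts and symmetric costs.

We use the following notation. The set of arcs from $W_1$ to $W_2$ is $\delta(W_1,W_2)$, and $x(F)$ is the sum of $x$ over an arc set $F$. We write $H_q=1+1/2+\dots+1/q$ and $\psi(t)=t\ln t$, with $\psi(0)=0$.

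## 2 Formulation

For a tour, let $x_{ij}=1$ if it uses the arc $(i,j)$. For distinct $i,j\ne1$, let $v_i^j=1$ if it visits $i$ before $j$. The variables are 0 otherwise. Let $Q$ be the convex hull of the vectors $(x,v)$ of all tours. An inequality valid for $Q$ is valid for every PCATS instance on $V$. All our tightness statements refer to $Q$ itself.

Let $i_1,\dots,i_q$, with $q\ge2$, be distinct nodes of $V\setminus\{1\}$, called *terminals*. Let $V_0,\dots,V_q$ be a partition of $V$ with $1\in V_0$ and $i_r\in V_r$. The associated *multicut* is
$$F=\bigcup_{0\le r<s\le q}\delta(V_r,V_s).$$
For $1\le r<s\le q$ we put $y_{rs}=1-v_{i_r}^{i_s}$. In this notation, the multicut inequalities of [6] are the cases $q=2$ and $q=3$ of
$$x(F)\ \ge\ q-\sum_{r=1}^{q-1}y_{r,r+1}. \tag{1}$$

A tour lists the indices of the terminals in some order $\sigma=(\sigma_1,\dots,\sigma_q)$. A pair $r<s$ is an *inversion* if $s$ precedes $r$ in $\sigma$, that is, if $y_{rs}=1$. Its *gap* is $s-r$. An inversion is a *descent* if $s$ immediately precedes $r$. We denote the number of descents by $\operatorname{des}(\sigma)$. Note that $q-\operatorname{des}(\sigma)$ is the number of maximal decreasing runs of $\sigma$.

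**Lemma 1** *The minimum of $x(F)$ over the tours with terminal order $\sigma$ is $q-\operatorname{des}(\sigma)$.*

*Proof.* The subpath from node 1 to the first terminal contains an arc of $F$. So does the subpath between consecutive terminals $i_{\sigma_j}$ and $i_{\sigma_{j+1}}$ whenever $\sigma_j<\sigma_{j+1}$. These $q-\operatorname{des}(\sigma)$ subpaths are arc-disjoint. Equality holds for a tour that visits $V_0,V_{\sigma_1},\dots,V_{\sigma_q}$ one set after another. ∎

To see why (1) fails in general, consider the *riffle*
$$\rho_m=(m+1,\,1,\,m+2,\,2,\,\dots,\,2m,\,m).$$
Its inversions are the pairs with $r\le m<s$ and $s-r\le m$. Thus it has exactly $g$ inversions of gap $g$ for each $g\le m$, and its descents are the $m$ inversions of gap $m$. For $q=2m$, Lemma 1 gives a tour with $x(F)=m$, while (1) asks for $2m-1$.

## 3 Generalizing the multicut inequalities

### 3.1 Harmonic multicut inequalities

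If an inversion of gap $g$ is given weight $1/g$, the total weight of every riffle equals its number of descents. The next theorem, proved in the appendix, shows that these weights suffice for all permutations. Throughout, $h=\lfloor q/2\rfloor$.

**Theorem 1** *Every permutation $\sigma$ of $1,\dots,q$ satisfies*
$$\operatorname{des}(\sigma)\ \le\ \sum_{g=1}^{h}\frac1g\sum_{r=1}^{q-g}y_{r,r+g}. \tag{2}$$

By Lemma 1, the *harmonic multicut inequality*
$$x(F)\ \ge\ q-\sum_{g=1}^{h}\frac1g\sum_{r=1}^{q-g}y_{r,r+g} \tag{3}$$
is valid for $Q$. For $q\le3$ we have $h=1$, so (3) is exactly the inequality of [6]. The first new case is
$$x(F)\ \ge\ 4-y_{12}-y_{23}-y_{34}-\tfrac12\,y_{13}-\tfrac12\,y_{24}.$$

### 3.2 Lifted cycle inequalities

Let $l$ be a node other than $1,i_1,\dots,i_q$. Then the following inequality is valid for $Q$:
$$\sum_{r<s}x_{i_si_r}\ \le\ \sum_{g=1}^{h}\frac1g\sum_{r=1}^{q-g}\Big(2-v_{i_r}^{i_{r+g}}-v_{i_{r+g}}^{l}-v_l^{i_r}\Big). \tag{4}$$
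To see this, let $\sigma$ be the order of the terminals when the circuit is read from $l$. The bracket equals 1 if $(r,r+g)$ is an inversion of $\sigma$, and 0 otherwise. Each arc of the tour counted on the left is a descent of $\sigma$. Hence (4) follows from (2).

For $q=2$, inequality (4) is the lifted 3-cycle inequality [6, 15]. For three terminals $i,j,k$, the equation $v_j^l+v_l^j=1$ turns it into
$$v_i^j+v_j^k+v_k^l+v_l^i+x_{ji}+x_{kj}+x_{ki}\le3,$$
which is the lifted 4-cycle inequality of [6].

### 3.3 Entropy multicut inequalities

The coefficients in (3) sum to about $q\ln q$. If all $y_{rs}$ equal $\varepsilon$, the inequality therefore says nothing once $\varepsilon$ exceeds about $1/\ln q$. Our second family covers larger values of $\varepsilon$.

Let $S,U\subset\mathbb R$ be finite unions of bounded intervals with disjoint interiors, and define the absolutely convergent integral
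$$E(S,U)=\int_U\int_S\frac{du\,dz}{z-u}.$$
The following bound is a consequence of the Boole–Stein–Weiss identity [5, 16]. We include the short proof.

**Lemma 2** *If $S$ and $U$ have lengths $a,b>0$, then $E(S,U)\le\psi(a+b)-\psi(a)-\psi(b)$.*

*Proof.* We may assume $S=\bigcup_{j=1}^p[\alpha_j,\beta_j]$ with $\alpha_1<\beta_1<\alpha_2<\dots<\beta_p$. For $z\notin S$, the inner integral is $\ln R(z)$, where
$$R(z)=\prod_{j=1}^p\frac{z-\alpha_j}{z-\beta_j}.$$
We have $R<1$ to the left of $\alpha_1$. The function $R$ runs from $+\infty$ to 0 on each interval $(\beta_j,\alpha_{j+1})$, and from $+\infty$ to 1 on $(\beta_p,\infty)$.

For $\lambda>1$, each of these $p$ intervals thus contains a point $z_j$ with $R(z_j)=\lambda$. These are all the roots of the degree $p$ polynomial $\lambda\prod_j(z-\beta_j)-\prod_j(z-\alpha_j)$. Hence $\{z\notin S:R(z)>\lambda\}$ is the union of the intervals $(\beta_j,z_j)$, and its length is
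$$\frac{\lambda\sum_j\beta_j-\sum_j\alpha_j}{\lambda-1}-\sum_j\beta_j=\frac a{\lambda-1}.$$
It follows that
$$E(S,U)\le\int_0^\infty\min\Big\{b,\frac a{e^t-1}\Big\}\,dt=b\ln\Big(1+\frac ab\Big)+a\ln\Big(1+\frac ba\Big),$$
which is the stated bound. ∎

For $g\ge1$, let
$$\kappa_g=E([0,1],[g,g+1])=\psi(g+1)-2\psi(g)+\psi(g-1).$$
These numbers are positive, with $\kappa_g=1/g+O(g^{-3})$. Telescoping gives $\sum_{r<s}\kappa_{s-r}=q\ln q$.

**Theorem 2** *For every $\tau>0$, the entropy multicut inequality*
$$x(F)\ \ge\ \tau\Big(1+\ln\frac q\tau\Big)-\frac{2\tau}q\sum_{r<s}\kappa_{s-r}\,y_{rs} \tag{5}$$
*is valid for $Q$. Consequently, every point of $Q$ satisfies*
$$x(F)\ \ge\ q\,\exp\Big(-\frac2q\sum_{r<s}\kappa_{s-r}\,y_{rs}\Big). \tag{6}$$

*Proof.* Take a tour whose terminal order has $k$ maximal decreasing runs, numbered in the order of visit. Let $f(r)$ be the number of the run containing $r$. For $r<s$, we have $y_{rs}=0$ exactly when $f(r)<f(s)$. Hence
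$$1-2y_{rs}\le\operatorname{sgn}(f(s)-f(r)).$$
Let $S_j$ be the union of the intervals $[r-1,r]$ with $f(r)=j$, and let $n_j$ be its length. Using $E(S,U)=-E(U,S)$, Lemma 2 and the convexity of $\psi$, we get
$$\begin{aligned}
q\ln q-2\sum_{r<s}\kappa_{s-r}y_{rs}
&\le\sum_{r<s}\kappa_{s-r}\operatorname{sgn}(f(s)-f(r))\\
&=\sum_{j=2}^kE(S_1\cup\dots\cup S_{j-1},S_j)\\
&\le\psi(q)-\sum_{j=1}^k\psi(n_j)\ \le\ q\ln k .
\end{aligned}$$
Now $\ln k\le\ln\tau+k/\tau-1$, and $k\le x(F)$ by Lemma 1. This proves (5) for tours, and hence for $Q$. Taking $\tau$ equal to the right-hand side of (6) gives (6). ∎

### 3.4 Separation for a given sequence of terminals

Once the sequence of terminals is fixed, all partitions can be handled together by means of disjoint subpaths, in the spirit of [7]. Put $i_0=1$. Let $\nu(x)$ be the maximum total value of a multicommodity flow with capacities $x$ and one commodity from $i_r$ to $i_s$ for each $0\le r<s\le q$.

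Every path of such a flow meets $F$, so $\nu(x)\le x(F)$ for every partition. For a tour, the subpaths in Lemma 1 give $\nu(x)\ge q-\operatorname{des}(\sigma)$. Since $\nu$ is concave, (3) and (5) remain true on $Q$ with $\nu(x)$ in place of $x(F)$.

The value $\nu(x)$ is computed by a linear program of polynomial size. By duality, it is the minimum of $dx$ over all lengths $d\ge0$ under which every commodity has distance at least 1. If the strengthened inequality fails, replacing $x(F)$ by $dx$ for an optimal $d$ gives a violated valid linear inequality. So in polynomial time we either find a cutting plane or certify (3) for all partitions with the given terminals.

## 4 Strength of the inequalities

### 4.1 The harmonic coefficients

**Theorem 3** *Let $a_{rs}$ be real numbers such that $x(F)\ge q-\sum_{r<s}a_{rs}y_{rs}$ is valid for $Q$.*

*(a) If $a_{rs}=w_{s-r}$ depends only on the gap, then $\sum_{g=1}^m g\,w_g\ge m$ for $m=1,\dots,h$.*

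*(b) In all cases, $\sum_{r<s}a_{rs}\ge q(H_q-2)$.*

*Proof.* By Lemma 1, every permutation satisfies $\operatorname{des}(\sigma)\le\sum a_{rs}y_{rs}$. Applying this to $\rho_m$ followed by $2m+1,\dots,q$ gives (a).

For (b), fix $1\le m\le q-1$. Cut $\mathbb Z$ into blocks of $2m$ consecutive integers, with a uniformly random offset. Rearrange each block as a riffle, and keep only $1,\dots,q$. A pair of gap $g$ is inverted with probability $g/(2m)$ if $g\le m$, and never otherwise. Every inversion of gap $m$ is a descent, so the expected number of descents is at least $(q-m)/2$. Therefore
$$B_m:=\sum_{0<s-r\le m}(s-r)\,a_{rs}\ \ge\ m(q-m).$$
Since $\frac1g=\frac1q+\sum_{m=g}^{q-1}\frac1{m(m+1)}$, we obtain
$$\sum_{r<s}a_{rs}=\frac{B_{q-1}}q+\sum_{m=1}^{q-1}\frac{B_m}{m(m+1)}\ \ge\ \sum_{m=1}^{q-1}\frac{q-m}{m+1}=(q+1)H_q-2q.\qquad∎$$

The coefficients of (3) meet every condition in (a) with equality. Their sum is less than $qH_q$, so it is within $2q$ of the minimum in (b). By comparison, the coefficients of (1) sum to only $q-1$.

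### 4.2 The best bound on a multicut

To show that (6) has the right exponent, we need a random order with few runs in which each pair is rarely inverted.

**Lemma 3** *Let $0\le\varepsilon\le1/2$ and $N=\lceil\log_2q\rceil$. For some $K\le128\,N\,q^{1-2\varepsilon}$, there is a random map $f:\{1,\dots,q\}\to\{1,\dots,K\}$ such that $\Pr[f(r)\ge f(s)]\le\varepsilon$ for all $r<s$.*

*Proof.* Let $m=\lceil(1-2\varepsilon)N\rceil+5$ and $K=2^mN$. The bound on $K$ holds because $2^N<2q$. If $m\ge N$, take $f(r)=r$.

Otherwise, represent $r$ by the $N$ bits of $r-1$, in positions $0,\dots,N-1$. Let $J$ be a uniformly random one of the $N$ sets of $m$ cyclically consecutive positions. It consists of one or two maximal ordinary intervals. For each such interval $I$, let $r_I$ be the number formed by the bits in $I$, and put
$$f_I(r)=(r_I+z)\bmod 2^{|I|}.$$
Here $z=0$ if $N-1\in I$. Otherwise $z$ is a uniform residue, drawn independently for each $I$ and each value of the bits above $I$.

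Form the tuple of the values $f_I(r)$, higher interval first, and append an independent uniform element of $\{1,\dots,N\}$. Let $f(r)$ be the lexicographic rank of this tuple among the $K$ possible tuples.

Fix $r<s$, and let $\ell$ be the highest position in which their bits differ. Given $J$, the two tuples agree on any interval above $\ell$. There are two cases.

- If $\ell\notin J$, the remaining parts of the two tuples are independent and uniform on a set of at least $N$ elements. So $f(r)\ge f(s)$ with probability at most $\frac12+\frac1{2N}$.
- If $\ell$ lies in the interval $I$, both numbers receive the same shift, and $0<s_I-r_I<2^{\ell+1-\min I}$. When $N-1\in I$, we always have $f_I(r)<f_I(s)$. Otherwise this fails with probability $(s_I-r_I)/2^{|I|}<2^{\ell-\max I}$.

The first case occurs for $N-m$ choices of $J$. Each value $\max I\le N-2$ occurs for only one choice of $J$, so the failure probabilities in the second case sum to less than 2. Hence
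$$\Pr[f(r)\ge f(s)]\le\frac1N\Big((N-m)\Big(\frac12+\frac1{2N}\Big)+2\Big)\le\frac{N-m+5}{2N}\le\varepsilon.\qquad∎$$

**Theorem 4** *For every multicut with $q\ge2$ terminals and every $0\le\varepsilon\le1/2$,*
$$q^{1-2\varepsilon}\ \le\ \min\{x(F):(x,v)\in Q,\ y_{rs}\le\varepsilon\text{ for all }r<s\}\ \le\ 128\,\lceil\log_2q\rceil\,q^{1-2\varepsilon}.$$

*Proof.* The lower bound follows from (6), since $\sum\kappa_{s-r}y_{rs}\le\varepsilon q\ln q$.

For the upper bound, take $f$ from Lemma 3. List the indices by increasing value of $f$, breaking ties by decreasing index. This order has at most $K$ maximal decreasing runs, and it inverts $r<s$ exactly when $f(r)\ge f(s)$. The mean of the corresponding optimal tours of Lemma 1 is the required point. ∎

### 4.3 Inequalities with few precedence variables

Call an inequality *$t$-local* if its $v$ variables involve at most $t$ nodes in total. No restriction is placed on its $x$ variables. All formulations tested in [6] consist of 3-local constraints, and the lifted 4-cycle inequality is 4-local.

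**Theorem 5** *Let $q\ge t\ge2$, $0<\varepsilon\le1/2$ and $k=\lceil t^3/\varepsilon\rceil+1$. For $n=1+q(2k+1)$, there are a multicut with $q$ terminals and a point $(x,v)$ such that:*

*(a) $x(F)=k$, and $y_{rs}=\varepsilon$ for all $r<s$;*

*(b) $(x,v)$ satisfies every $t$-local inequality valid for $Q$;*

*(c) $v$ lies in the linear ordering polytope.*

*Proof.* Let $V_0=\{1\}$, and let each other set $V_r$ consist of $i_r$ and $2k$ auxiliary nodes. Consider tours made of $k$ *passes*, each of which goes through $V_q,V_{q-1},\dots,V_1$ and visits two auxiliary nodes in every set. The auxiliary nodes of each set fill their $2k$ places in uniformly random order, independently of all other choices. The terminal $i_r$ is inserted between the two auxiliary nodes of $V_r$ in pass $p_r\in\{0,\dots,k-1\}$.

Every such tour has $k$ arcs in $F$, and it inverts $r<s$ exactly when $p_r\ge p_s$. By symmetry among the auxiliary nodes, the expected arc vector does not depend on $p_1,\dots,p_q$. Call this vector $x$.

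Put $\beta=\frac12+\frac1{2k}$. Define $v$ by the equations $v_i^j+v_j^i=1$ and the following rules:

- $y_{rs}=\varepsilon$ for all $r<s$;
- $v_i^j=\frac12$ if $i$ and $j$ lie in the same set;
- $v_j^i=\beta$ if $i\in V_r$, $j\in V_s$, $r<s$, and $i,j$ are not both terminals.

This gives (a). The last two rules agree with the random tour whenever each $p_r$ is uniform, whatever the joint distribution.

To prove (b), it is therefore enough to find, for any $t$ terminals, a joint distribution of uniform passes with $\Pr[p_r\ge p_s]=\varepsilon$ for all pairs $r<s$ among them. The other terminals receive independent uniform passes. The mean tour is then a point of $Q$ that agrees with $(x,v)$ on every variable of a $t$-local inequality whose terminals are among those chosen.

Renumber the chosen terminals $1,\dots,t$, keeping their order. We mix three kinds of distributions, all with uniform marginals.

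- In $D_0$, we take $p_r=(z+r)\bmod k$ with $z$ uniform. The pair $(r,s)$ is inverted with probability $(s-r)/k$.
- In $D_*$, the passes are independent. Every pair is inverted with probability $\beta$.
- In $D_{rs}$, the passes are independent except that $p_s=p_r$. The pair $(r,s)$ is always inverted, and every other pair is inverted with probability $\beta$.

Since $t/k\le\varepsilon<\beta$, there is $\lambda_0\in[0,1]$ with $\lambda_0t/k+(1-\lambda_0)\beta=\varepsilon$. It satisfies $1-\lambda_0\ge\varepsilon-t/k$. Put $\lambda_{rs}=2\lambda_0(t-s+r)/(k-1)$. By the choice of $k$,
$$\sum_{r<s}\lambda_{rs}\le\frac{t(t-1)^2}{k-1}\le\varepsilon-\frac tk\le1-\lambda_0 .$$
Give weight $\lambda_0$ to $D_0$, weight $\lambda_{rs}$ to $D_{rs}$, and the remaining weight to $D_*$. The pair $(r,s)$ is then inverted with probability
$$\lambda_0\frac{s-r}k+(1-\lambda_0)\beta+\lambda_{rs}(1-\beta)=\varepsilon ,$$
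which proves (b).

For (c), draw a linear order as follows. With probability $1/k$, list $V_q,\dots,V_1$, each in random order. Otherwise, list all auxiliary nodes in random order, and put the block of terminals before or after them with equal probability. This block is decreasing with probability $(k\varepsilon-1)/(k-1)$ and increasing otherwise. The mean of this order is $v$. ∎

For fixed $t$ and $0<\varepsilon<1/2$, this point has $x(F)=O(1)$, while (6) requires $x(F)=\Omega(n^{1-2\varepsilon})$. For fixed $t$ and $\varepsilon=q^{-1/2}$, it has $x(F)=O(\sqrt q)$, while (3) requires $q-O(\sqrt q\log q)$.

The path-cut inequalities of [6] may involve many nodes, but they do not help here. Each bounds a sum of arc variables from below by $1-\sum(1-v_i^j)$, where the sum runs over the consecutive pairs of a sequence. If $\varepsilon\le1/3$, all entries of our $v$ are at most $1-\varepsilon$, so this bound is nonpositive when there are at least $1/\varepsilon$ pairs. The remaining path-cut inequalities are $t$-local once $t\ge1+1/\varepsilon$.

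## 5 Cuts and symmetric costs

The same exponent appears for ordinary cuts, and through them in the objective function. The proof combines Hilbert's inequality with a Fourier expansion of the sign function, a standard device in the study of triangular truncation (see [11] and [4]).

**Theorem 6** *Let $T$ be a tour and $0\le\varepsilon\le1/2$. Let $(x,v)\in Q$ satisfy $v_i^j\ge1-\varepsilon$ whenever $T$ visits $i$ before $j$.*

*(a) If $T$ enters a set $S\subseteq V\setminus\{1\}$ exactly $p\ge1$ times, then $x(\delta(V\setminus S,S))\ge e^{-3}p^{1-2\varepsilon}$.*

*(b) If $c$ is nonnegative and symmetric and satisfies the triangle inequality, then $c(T)\le O(n^{2\varepsilon}\log n)\,cx$.*

*(c) For every $n\ge3$ and every $\varepsilon$ in this range, some such $c$, $T$ and $(x,v)$ have $c(T)/cx=\Omega(n^{2\varepsilon}/\log n)$.*

*The implied constants are absolute.*

*Proof.* (a) The case $p=1$ is clear, so let $q=p-1\ge1$. Choose nodes $a_1,b_1,\dots,a_q,b_q\ne1$, visited by $T$ in this order, with $a_r\in S$ and $b_r\notin S$. Define
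$$\Phi(v)=\sum_{r,s=1}^q\frac{2v_{a_r}^{b_s}-1}{s-r+1/2}.$$
Since $\frac1{g-1/2}+\frac1{g+1/2}\ge\frac2g$, the given point satisfies
$$\Phi(v)\ge(1-2\varepsilon)\sum_{r,s}\frac1{|s-r+1/2|}\ge(1-2\varepsilon)\,2qH_q\ge(1-2\varepsilon)\,2q\ln p. \tag{7}$$

Now take any tour that enters $S$ exactly $k$ times. Starting from node 1, number its maximal segments outside and inside $S$ by $0,1,2,\dots$. Let $f(i)$ be the number of the segment containing $i$. Then $2v_{a_r}^{b_s}-1=\operatorname{sgn}d$, where $d=f(b_s)-f(a_r)$ is odd and $|d|<2k$. For such $d$,
$$\operatorname{sgn}d=\frac1k\sum_{j=1}^k\frac{\sin d\omega_j}{\sin\omega_j},\qquad\omega_j=\frac{(2j-1)\pi}{2k}.$$
Indeed, for $d>0$ we have $\sin d\omega/\sin\omega=1+2\sum_{m=1}^{(d-1)/2}\cos2m\omega$, and each cosine sums to zero over the $\omega_j$.

For complex numbers $u_r,w_s$ of modulus 1, Hilbert's inequality gives
$$\Big|\sum_{r,s=1}^q\frac{u_rw_s}{s-r+1/2}\Big|\le\pi q .$$
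(Write $\frac1{m+1/2}=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(m+1/2)\theta}d\theta$ and apply Cauchy–Schwarz.) We use this with $u_r=e^{-\mathrm i\omega_jf(a_r)}$ and $w_s=e^{\mathrm i\omega_jf(b_s)}$. As $1/\sin\omega\le1/\omega+1/(\pi-\omega)$ on $(0,\pi)$, the value of $\Phi$ on this tour is at most
$$\frac{\pi q}k\sum_{j=1}^k\frac1{\sin\omega_j}\le4q\sum_{j=1}^k\frac1{2j-1}\le2q(\ln k+3).$$
The function $\Phi$ is affine and the logarithm is concave. Hence $\Phi(v)\le2q\big(\ln x(\delta(V\setminus S,S))+3\big)$ throughout $Q$. Together with (7), this proves (a).

(b) Bourgain's theorem [3], in its $\ell_1$ form [13], provides weights $\lambda_S\ge0$ on the nonempty sets $S\subseteq V\setminus\{1\}$ with the following property: the total weight of the sets separating $i$ from $j$ lies between $c_{ij}$ and $O(\log n)\,c_{ij}$. Let $p_S\le n$ be the number of times $T$ enters $S$. Every tour leaves $S$ as often as it enters it, so (a) gives
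$$c(T)\le2\sum_S\lambda_Sp_S\le2e^3n^{2\varepsilon}\sum_S\lambda_S\,x(\delta(V\setminus S,S))\le O(n^{2\varepsilon}\log n)\,cx .$$

(c) Let $T=(1,2,\dots,n)$. Let $c_{ij}=1$ if $i-j$ is odd, and $c_{ij}=0$ otherwise. Then $c(T)\ge n-1$. Label the nodes $2,\dots,n$ by Lemma 3, with $q=n-1$. Visit them by increasing label, taking odd nodes before even nodes within each label. Each resulting tour costs at most $2K+1$, and their mean is the required point. ∎

## 6 Conclusion

We have determined, up to a logarithmic factor, how large a multicut is forced on $Q$ when each pair of terminals is reversed with weight at most $\varepsilon\le1/2$. We have also extended the multicut and lifted cycle inequalities of [6] to any number of terminals. For every fixed $t$, the $t$-local inequalities can miss the new multicut bounds by a polynomial factor, even together with the whole linear ordering polytope.

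We do not claim that the new inequalities define facets, and we have not tested them computationally. The procedure of Section 3.4 needs the sequence of terminals as input, and we leave open how best to choose it. We also do not know the exponent in Theorem 6(b) for general asymmetric costs satisfying the triangle inequality.

## 7 Appendix (Proof of Theorem 1)

Let $M$ be the set of descents $(r,s)$ of $\sigma$, with $r<s$. We say that $(r,s)$ *starts* at $r$ and *ends* at $s$. Each index has at most one predecessor and one successor in $\sigma$. So at most one pair of $M$ starts at it, and at most one ends at it.

**Lemma 4** *One can choose a random increasing path from $r$ to $s$ for each $(r,s)\in M$ so that, for all $a$ and $j$, the expected number of paths using the step $a\to a+j$ is at most $1/j$ if $j\le h$, and is 0 otherwise.*

The theorem follows from this lemma. If $(r,s)\in M$, then $s$ precedes $r$ in $\sigma$. Every increasing path from $r$ to $s$ therefore contains a step that is an inversion. Counting these steps and taking expectations gives (2).

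*Proof of Lemma 4.* Call $(r,s)$ *active* at $a$ if $r\le a<s$. For $0\le a\le q$, at most $\min\{a,q-a\}\le h$ pairs are active at $a$.

We first store the pairs active at $a$ in an array $\Lambda_a$ with cells $1,\dots,h$, some of which may be empty. The arrays are built backwards by a move-to-front rule, starting from the empty array $\Lambda_q$. Given $\Lambda_a$ with $a\ge1$, define $L_a$ as follows.

- If a pair starts at $a$, let $L_a$ be its cell.
- If no pair starts at $a$ but one ends there, let $L_a$ be any empty cell. Such a cell exists, since one more pair is active at $a-1$ than at $a$.
- Otherwise, let $L_a=0$.

If $L_a=0$, put $\Lambda_{a-1}=\Lambda_a$. If not, obtain $\Lambda_{a-1}$ by discarding the content of cell $L_a$, moving the contents of cells $1,\dots,L_a-1$ to cells $2,\dots,L_a$, and placing in cell 1 the pair that ends at $a$, if there is one.

By construction, $(r,s)$ occupies cell 1 of $\Lambda_{s-1}$. Moreover, a pair in cell $g$ of $\Lambda_a$ falls into exactly one of three cases:

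1. $g=L_a$, and the pair starts at $a$;
2. $g<L_a$, and the pair occupies cell $g+1$ of $\Lambda_{a-1}$;
3. $g>L_a$, and the pair occupies cell $g$ of $\Lambda_{a-1}$.

We now build the path of $(r,s)$ forwards. Place a token at $r$, and perform stages $a=r,\dots,s-1$. At stage $a$, the token moves only if it is at $a$. Let $g$ be the cell of the pair in $\Lambda_a$. If $g\le L_a$, the token jumps to a uniformly random element of $\{a+1,\dots,a+g\}$. If $g>L_a$, it jumps to $a+g$.

We claim that after stage $a$ the token is uniform on $\{a+1,\dots,a+g\}$, and we argue by induction on $a$. In case 1 this is immediate. In case 2, the token was uniform on $\{a,\dots,a+g\}$, and the mass at $a$ is spread evenly over the other points. In case 3, it was uniform on $\{a,\dots,a+g-1\}$, and the mass at $a$ moves to $a+g$. This proves the claim.

At stage $s-1$ we have $g=1$, so the token finishes at $s$. It has therefore traced an increasing path from $r$ to $s$.

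It remains to count the uses of a step $a\to a+j$. Write $L=L_a$. A pair in cell $g$ of $\Lambda_a$ uses this step with probability
$$\begin{cases}
1/L&\text{if }g=L\text{ and }j\le L,\\
1/(g(g+1))&\text{if }j\le g<L,\\
1/g&\text{if }g>L\text{ and }j=g,\\
0&\text{otherwise.}
\end{cases}$$
If $j>h$, no pair uses the step. If $L<j\le h$, only cell $j$ can contribute, and it contributes at most $1/j$. If $j\le L$, the total is at most
$$\frac1L+\sum_{g=j}^{L-1}\frac1{g(g+1)}=\frac1j .$$
This proves Lemma 4, and with it Theorem 1. ∎
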